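# Minimax rates in the permutation missingness model with equally smooth nuisance functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Levis and Kennedy (2025), discussing Nabi et al. (2022), derive an influence function and von Mises remainder for an outcome mean in the two-variable permutation model of Robins (1997). Their remainder is a sum of products of nuisance errors. For $s$-smooth nuisances in dimension $D$, estimated at the usual rates, it is bounded by $n^{-2s/(2s+D)}$. Experience with data missing at random suggests that higher-order corrections should improve this to $n^{-4s/(4s+D)}$ when $s<D/4$. We show that improvement is possible, but that it stops short of this rate by a power of $n$.

We allow fully observed covariates and any fixed number $K\ge2$ of partially missing continuous variables of equal dimension. We assume positivity, and that the propensities, sequential regressions and design densities share a known Hölder smoothness $s$. The joint law is otherwise unrestricted. If $D$ is the largest dimension of a nuisance function's argument, the minimax rate is then exactly
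$$
r_n=n^{-1/2}\ \vee\ n^{-4Ks/\{4s+(2K-1)D\}}. \tag{1}
$$
For two variables the second term is $n^{-8s/(4s+3D)}$. When $s<D/4$, each further partially missing variable costs another power of $n$, even with $s$ and $D$ held fixed.

Setting $K=1$ in (1) gives the classical rate for smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The closest earlier results concern a mean missing at random. There the classical rate is a lower bound (Robins et al., 2009), attained when the covariate density is smooth enough (Robins et al., 2008, 2017). A rough design density can slow related problems (Aronow and Lopatto, 2026), but our design densities are as smooth as the other nuisances. Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025) address models without smoothness. Weighting estimators are available for graphical missing data models (Guo and Nabi, 2026), but we know of no earlier minimax rate below root-$n$ for the permutation model.

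In what follows we (i) set up the model for general $K$, (ii) prove the lower bound by hiding the parameter along paths in a sparse random graph, and (iii) construct an estimator that matches it.

## 2 The permutation model

Let $L^{(1)}=(L_0,L_1^{(1)},\dots,L_K^{(1)})$, where $L_0\in[0,1]^{d_0}$ is always observed and $L_j^{(1)}\in[0,1]^d$, with $d_0\ge0$ and $d\ge1$. We observe $n$ independent copies of $O=(L_0,R_1,L_1,\dots,R_K,L_K)$, where $L_j=L_j^{(1)}$ if $R_j=1$ and $L_j=$ "?" otherwise. The target is $\psi=\mathbb E(Y^{(1)})$, for $Y^{(1)}$ the first coordinate of $L_1^{(1)}$. The permutation model states that
$$
\mathbb P(R_j=1\mid R_1,\dots,R_{j-1},L^{(1)})=\pi_j(W_j),\qquad W_j=\big(L_0,(R_i,L_i)_{i<j},(L_i^{(1)})_{i>j}\big).
$$
Here $W_j$ ranges over a disjoint union of $2^{j-1}$ unit cubes, the largest of dimension
$$
D=d_0+(K-1)d .
$$
Let $f_j$ be its density with respect to Lebesgue measure on these cubes, a zero-dimensional cube having mass one. Put $z_j=1/\pi_j$ and $g_j=f_j\pi_j$.

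For functions $u_j,\mu_j$ of $W_j$, define $\omega_j(u)=\prod_{i>j}R_iu_i$ and
$$
Q_0(u,\mu)=Y^{(1)},\qquad Q_j(u,\mu)=\mu_j+R_ju_j\{Q_{j-1}(u,\mu)-\mu_j\}.
$$
Unwinding the recursion gives
$$
Q_K(u,\mu)=\omega_0(u)Y^{(1)}+\sum_j\omega_j(u)(1-R_ju_j)\mu_j . \tag{2}
$$
This is an augmented inverse-weighted statistic of the kind introduced by Robins (1997). It is observable because $W_j$ is observed when $R_{j+1}=\dots=R_K=1$. The sequential regressions are defined recursively by $m_j=\mathbb E\{Q_{j-1}(z,m)\mid W_j\}$.

Fix $s>0$, $B\ge3$ and $0<\epsilon\le2^{-K}$, and let $\ell=\lceil s\rceil-1$. Call a function *$s$-smooth* if, on each cube, its derivatives through order $\ell$ are bounded by $B$ and those of order $\ell$ are $(s-\ell)$-Hölder with constant $B$. Let $\mathcal P$ be the set of permutation laws such that, for every $j$,
$$
f_j,\ \pi_j,\ m_j\ \text{ are $s$-smooth},\qquad f_j\ge\epsilon,\qquad \epsilon\le\pi_j\le1-\epsilon .
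$$
Implied constants depend only on $(K,d,d_0,s,B,\epsilon)$, and $n$ is taken sufficiently large. Bounds $O(\cdot)$ on functions are in supremum norm.

**Theorem 1.** *For $K\ge2$ and $r_n$ as in (1),*
$$
\inf_{\widehat\psi}\ \sup_{\mathbb P\in\mathcal P}\ \big\{\mathbb E(\widehat\psi-\psi)^2\big\}^{1/2}\asymp r_n .
$$

Sections 3 and 4 prove the two halves. The theorem also covers the functional that Levis and Kennedy expand.

**Corollary 1.** *The minimax rate for $\theta=\mathbb E(Y^{(1)}\mid R_1=0)$ over $\mathcal P$ is also $r_n$. For two scalar variables without covariates it is $n^{-1/2}\vee n^{-8s/(4s+3)}$.*

*Proof.* We have $\psi=\mathbb E(R_1Y^{(1)})+\mathbb P(R_1=0)\theta$ and $\mathbb P(R_1=0)\ge\epsilon$. An estimator of either parameter therefore gives one of the other, at the cost of a constant factor and an added $O(n^{-1/2})$. This leaves only the root-$n$ lower bound, and $\theta=\psi$ in the example used for it below. ∎

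**Remark 1.** Take $K=2$, $d=1$, $d_0=0$, and let $p=\mathbb P(R_2=1\mid R_1=0)$. The nuisances $(\zeta,\alpha,\beta,\gamma,\delta)$ in Lemma 1 of Levis and Kennedy (2025) relate to ours through $m_1=\beta/\alpha$ and $z_1=1+(1-\gamma)/(p\alpha\gamma)$. On $\{R_1=1\}$ we also have $\pi_2=\zeta$ and $m_2=Y^{(1)}+\delta/p$.

We will need a $K$-variable version of their expansion. Write $T_j[Z]=f_j\,\mathbb E(Z\mid W_j=\cdot)$.

**Proposition 1.** *Let $\mathbb P\in\mathcal P$. If $G$ is a bounded function of $(W_j,R_j,L_j)$, then*
$$
T_j[\omega_j(z)G]=f_j\,\mathbb E(G\mid W_j). \tag{3}
$$
*If $u,\mu=O(1)$, then*
$$
\mathbb E\,Q_K(u,\mu)-\psi=\sum_j\int(\mu_j-m_j)\,T_j[\omega_j(u)(1-R_ju_j)]+O\Big(\max_j\|u_j-z_j\|_\infty^2\Big). \tag{4}
$$

*Proof.* For $j<K$, the variables $(W_j,R_j,L_j)$ and $(W_{j+1},L_{j+1}^{(1)})$ coincide. Multiplying $G$ by $R_{j+1}z_{j+1}$ thus preserves its mean and produces a function of $(W_{j+1},R_{j+1},L_{j+1})$. Iterating gives $\mathbb E\{\omega_j(z)G\}=\mathbb EG$. Applying this to $G\phi(W_j)$ for bounded $\phi$ gives (3).

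Write $Q_j=Q_j(z,m)$. Since $R_j$ and $Q_{j-1}$ are independent given $W_j$, we have $\mathbb EQ_j=\mathbb EQ_{j-1}$, so $\mathbb EQ_K=\psi$. The recursion also gives
$$
Q_K(u,m)-Q_K=\sum_j\omega_j(u)R_j(u_j-z_j)(Q_{j-1}-m_j).
$$
Replacing $\omega_j(u)$ by $\omega_j(z)$ incurs the quadratic error in (4), and each summand then has mean zero by (3). Finally, (2) accounts for replacing $m$ by $\mu$. ∎

## 3 A lower bound from paths of observations

Each propensity is identified by weighting with the later ones. A small oscillation in the $K$th weight can therefore pass through the complete cases to the next weight, and so on down to the first. We send two oscillations along this chain. Their relative sign affects $\psi$ at second order, but detecting it requires $2K$ observations lined up along a path.

Suppose $s<D/4$. Take a dyadic $h\le1/4$ and an amplitude $\eta$ with
$$
h\asymp n^{-2K/\{4s+(2K-1)D\}},\qquad \eta=\eta_0h^s,
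$$
where $\eta_0$ is a small constant. Note that $nh^D\to0$. Write $l=(l_0,\dots,l_K)$, let $y$ be the first coordinate of $l_1$, and let the subscript $-j$ omit block $j$. If $d_0=0$, block $0$ is dropped throughout.

We first choose the shapes of the oscillations. Inside the unit cube of a block, take $2^{K+1}$ disjoint closed balls of equal radius, arranged in pairs symmetric about the center. Label the pairs by $x\in\{\pm1\}^K$. On each ball labeled $x$, let $v_j$ be $x_j$ times a fixed smooth radial bump that equals one on the concentric ball of half the radius. On each ball, let $b$ be a fixed nonzero smooth radial bump supported on that smaller ball. Both bumps take values in $[0,1]$, and all these functions vanish outside the balls. With $\bar b=\int b$, the following hold:

- $bv_j^2=b$, and $\int bA=\bar b\int A$ for every affine $A$.
- A monomial in $b,v_1,\dots,v_K$ in which some $v_j$ has odd power is orthogonal to all affine functions.

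Partition each block into cubes of side $h$, and from now on let $b$ and $v_j$ denote the periodic functions obtained by rescaling to every cube. Let $C=(C_0,\dots,C_K)$ be the cell containing $l$. Draw independent uniform signs $\sigma$ and $S_j(C_{-j})$, one for each $j\in\{1,\dots,K\}$ and each $C_{-j}$. Define
$$
\chi_j=S_j(C_{-j})\prod_{i\ne j}v_j(l_i),\qquad U_j=\chi_j\prod_{i\ne j}b(l_i),\qquad \Lambda_j=\chi_j\chi_{j+1}\,b(l_{j+1}),
$$
where $i$ ranges over $0,\dots,K$. Let $e_\sigma(y)$ equal $1$ for $y\le3/4$ and $\sigma$ otherwise. With $\kappa=1/(2K)$, set
$$
c=1+\kappa\sum_{j<K}\Lambda_j,\qquad q_K=1+\eta\,e_\sigma U_K,\qquad q_j=1\quad(j<K).
$$
These are probability densities. Starting from $c_K=c$, define for $j=K,\dots,1$
$$
a_j=\int c_j\,dl_j,\qquad t_j=\tfrac12(1+q_j/a_j),\qquad c_{j-1}=c_jt_j .
$$
Each $c_{j-1}$ is a density, because $\int c_{j-1}\,dl_j=(a_j+q_j)/2$. Let $\mathbb P_{\sigma,S}$ be the permutation law in which $L^{(1)}$ has density $c_0$, and
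$$
\pi_j=1/(2t_j)\ \text{ if }R_1=\dots=R_{j-1}=1,\qquad \pi_j=1/2\ \text{ otherwise}.
$$

On $\{R_1=\dots=R_j=1\}$, the subdensity of $L^{(1)}$ is $2^{-j}c_j$. On the event that the first zero is $R_j$, the subdensity of $L^{(1)}_{-j}$ is therefore $2^{-j}q_j$. So the observed law is simple. Every missingness pattern has probability $2^{-K}$, complete cases have density $c$, the pattern $(1,\dots,1,0)$ has density $q_K$, and all other patterns are uniform.

The next lemma, proved in the appendix, shows that $\sigma$ moves the target.

**Lemma 1.** *For $\eta_0$ small enough, every $\mathbb P_{\sigma,S}$ belongs to $\mathcal P$. Moreover, for a constant $A_*>0$ and uniformly in $S$,*
$$
\psi(\mathbb P_{\sigma,S})=\tfrac12+A_*\eta^2\,\mathbf 1(\sigma=-1)+O(\eta^3).
$$

To show that $\sigma$ is hard to learn, we borrow the information-percolation method of Polyanskiy and Wu (2018); see also Abbe and Boix-Adserà (2020). We use the following case of Theorem 3 and Remark 3 in the former paper.

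> Suppose we observe finitely many $\pm1$-valued functions of a discrete random vector, the $k$th multiplied by an independent noise sign of mean $\rho_k$. Replace each observation by one that independently reveals the function exactly with probability $\rho_k^2$ and is erased otherwise. Then the mutual information between the observations and any coordinate of the vector does not decrease.

**Lemma 2.** *Under this prior, $I(\sigma;O_1,\dots,O_n)\lesssim n^{2K}\eta^4h^{(2K-1)D}\asymp\eta_0^4$.*

*Proof.* Form a graph with vertices $(j,C_{-j})$. Such a vertex has *level* $j$ and carries the sign $S_j(C_{-j})$. For each cell $C$ and each $j<K$, join $(j,C_{-j})$ to $(j+1,C_{-(j+1)})$. There are $h^{-D}$ vertices per level, each of degree at most $2h^{-d}$. A vertex of level at least two records $C_1$. Call it *low* if $y\le3/4$ on $C_1$, and *high* otherwise.

Consider $n$ independent draws of the following kind.

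- With probability $2^{-K}$, we see a uniformly chosen edge and the product $\xi$ of the signs at its ends.
- With probability $2^{-K}$, we see a uniformly chosen level-$K$ vertex and a random sign $\xi$ of mean $\eta e_\sigma S_K(C_{-K})$.
- Otherwise we see nothing.

The actual data can be simulated from these draws. Let $\Lambda_j^+$ and $U_K^+$ be the functions above with all signs set to one. For an edge $(j,C)$, sample a complete case in $C$ with density proportional to $1+(K-1)\kappa\xi\Lambda_j^+$. For a vertex, sample $l_{-K}$ in $C_{-K}$ with density proportional to $1+\xi U_K^+$. Both perturbations have mean zero on each cell, so averaging gives $c$ and $q_K$. The remaining patterns do not depend on the signs. It thus suffices to bound the information in the draws.

Condition on the chosen edges and vertices, which are independent of $(\sigma,S)$, and apply the comparison above. Each vertex draw now reveals $e_\sigma S_K(C_{-K})$ with probability $\eta^2$, in which case we call the vertex an *anchor*. Let $\mathcal E$ be the event that the drawn edges connect a low anchor to a high anchor.

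Off $\mathcal E$, flip $\sigma$ and all signs in the components containing a high anchor. This preserves the prior and everything revealed, so $\sigma$ remains uniform. The information is therefore at most $\mathbb P(\mathcal E)\log2$.

Edges between levels two and above preserve $C_1$. A path from a low anchor to a high one must hence descend to level one and return, so it has $k\ge2K-2$ edges. There are at most $h^{-D}(2h^{-d})^k$ such self-avoiding paths of length $k$. Each requires $k+2$ distinct draws, and is present with both ends anchored with probability at most $(n\eta^2h^D)^2(nh^{D+d})^k$. Thus
$$
\mathbb P(\mathcal E)\le n^2\eta^4h^D\sum_{k\ge2K-2}(2nh^D)^k\lesssim n^{2K}\eta^4h^{(2K-1)D}.\qquad∎
$$

*Proof of the lower bound in Theorem 1.* Let $s<D/4$. By Pinsker's inequality, the total variation distance between the laws of the sample given $\sigma=\pm1$ is at most $\{2I(\sigma;O_1,\dots,O_n)\}^{1/2}$. For small $\eta_0$ this is at most $1/2$, so every test of $\sigma$ errs with probability at least $1/4$. By Lemma 1, the two sets of values of $\psi$ are separated by $A_*\eta^2/2$. Thresholding an estimator between them shows that its worst-case root mean squared error is at least $A_*\eta^2/8\asymp r_n$.

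For $s\ge D/4$, let the $R_j$ be fair coins, independent of each other and of $L^{(1)}$. Give $L^{(1)}$ density $1+t(y-\frac12)$ with $t\in\{0,n^{-1/2}\}$. All nuisances are affine and both laws lie in $\mathcal P$. The sample Kullback–Leibler divergence is at most $1/12$, while $\psi$ changes by $n^{-1/2}/12$. The same testing argument applies. ∎

**Remark 2.** For $s<D/4$, the bound holds even if we are told the pattern probabilities, the laws of all incomplete patterns but one, and every complete-case margin that omits a block. All of these are uniform in the construction. In the setting of Remark 1 the construction has $\gamma=1/2$ and $\alpha=2a_1$, so all five nuisances of Levis and Kennedy have bounded $s$-Hölder norm as well.

## 4 An estimator attaining the bound

We approximate all nuisances at a coarse resolution, correct the weights by one Newton step at a fine resolution, and keep only terms of degree at most two in the corrections. The truncation controls the variance. Using lower resolution for higher-order terms goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Estimating different factors on different folds follows Newey and Robins (2018).

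Let $s_*=\min(s,D/4)$, and take dyadic $h\le H$ with
$$
h\asymp n^{-2K/\{4s_*+(2K-1)D\}},\qquad H\asymp h^{2/3}.
$$
Then $h^{2s_*}\asymp r_n$, $h^{-D}\gtrsim n$ and $H^{-D}\lesssim n^{8/9}$.

Let $\Pi_t$ be the Lebesgue-orthogonal projection onto piecewise polynomials of degree at most $\ell$ on cubes of side $t$. It is uniformly bounded in supremum norm and approximates $s$-smooth functions to $O(t^s)$. Its kernel $k_t$ is symmetric, with $\int k_t(w,\cdot)^2\lesssim t^{-D}$, and
$$
\Pi_tT_j[Z](w)=\mathbb E\{k_t(w,W_j)Z\}. \tag{5}
$$
Split the sample into a fixed number of folds, each of size comparable to $n$. Every use of the sample mean $\mathbb P_n$ below takes a new fold.

We begin with pilot estimates. For $j=K,\dots,1$, compute
$$
\widetilde f_j(w)=\mathbb P_n\{k_H(w,W_j)\omega_j(\widetilde z)\},\qquad \widetilde g_j(w)=\mathbb P_n\{k_H(w,W_j)\omega_j(\widetilde z)R_j\},
$$
truncate both to $[\epsilon^2,B]$, and put $\widetilde z_j=\widetilde f_j/\widetilde g_j$. By (3), the conditional biases before truncation are $O(H^s+\max_{i>j}\|\widetilde z_i-z_i\|_\infty)$. Apply Bernstein's inequality to the $O(H^{-D})$ basis coefficients and induct on $j$. With probability $1-O(n^{-2})$, this gives
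$$
\max_j\|\widetilde g_j-g_j\|_\infty\lesssim\vartheta_n:=H^s+(H^{-D}\log n/n)^{1/2}. \tag{6}
$$
Choose a fixed integer $M$ with $\vartheta_n^M\lesssim H^s$. Until the final step, condition on pilots satisfying (6).

Next we define population quantities that can be estimated without bias. The coarse ones are
$$
\bar g_j=\Pi_HT_j[\omega_j(\bar z)R_j],\qquad \nu_j=\frac1{\widetilde g_j}\sum_{k=0}^{M-1}\Big(1-\frac{\bar g_j}{\widetilde g_j}\Big)^k,\qquad \bar z_j=\Pi_HT_j[\nu_j\omega_j(\bar z)]
$$
for $j=K,\dots,1$, followed by
$$
\bar m_j=\Pi_HT_j[\nu_j\omega_j(\bar z)R_jQ_{j-1}(\bar z,\bar m)]
$$
for $j=1,\dots,K$. Here $\nu_j$ is a polynomial substitute for $1/g_j$. Write $\{\cdot\}_{\le k}$ for the terms of total degree at most $k$ in $\Delta$. The fine corrections, for $j=K,\dots,1$, and the approximate target are
$$
\Delta_j=\Pi_hT_j\big[\nu_j\{\omega_j(\bar z+\Delta)\}_{\le1}(1-R_j\bar z_j)\big],\qquad \psi_n=\mathbb E\{Q_K(\bar z+\Delta,\bar m)\}_{\le2}.
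$$

**Lemma 3.** *For $\mathbb P\in\mathcal P$ and pilots satisfying (6), $|\psi_n-\psi|\lesssim h^{2s}$.*

The proof is in the appendix. By (5), each of $\bar g_j,\bar z_j,\bar m_j,\Delta_j,\psi_n$ is the expectation of a polynomial in previously defined quantities. We estimate them recursively in three steps.

1. Expand the polynomial, including $\nu_j$, into monomials.
2. Replace every occurrence of an earlier quantity by its own independent estimate.
3. Replace the expectation by $\mathbb P_n$.

Any monomial involving $W_i$ contains $R_{i+1}\cdots R_K$, so each average is observable. The number of folds depends only on $K$ and $M$. Call the resulting estimator $\widehat\psi_n$. By independence, it is unbiased for $\psi_n$.

**Lemma 4.** *With $V=1+h^{-D}/n$, for $\mathbb P\in\mathcal P$ and given the pilots, $\operatorname{var}(\widehat\psi_n)\lesssim V^{2K-1}/n$.*

*Proof.* Regard the estimated functions as random functions $Z(x)$ of a full-data point $x$. Say that $Z$ has *size* $A\ge1$ if
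$$
\sup_x|\mathbb EZ(x)|\lesssim1,\qquad \sup_x\mathbb EZ(x)^2\lesssim A,\qquad \operatorname{var}\Big(\int\phi Z\,d\mathbb P\Big)\lesssim\frac An\|\phi\|^2
$$
for all fixed $\phi$, where $\|\cdot\|$ is the $L_2(\mathbb P)$ norm. Bounded fixed functions have size one, and a sum of boundedly many terms has the largest of their sizes.

If $Z,Z'$ are independent with sizes $A,A'$, then $ZZ'$ has size $AA'$. The first two conditions are immediate. For the third, the variance of $\int\phi ZZ'\,d\mathbb P$ given $Z'$ is $O(A\|\phi Z'\|^2/n)$, whose mean is $O(AA'\|\phi\|^2/n)$. Its conditional mean $\int\phi(\mathbb EZ)Z'\,d\mathbb P$ has variance $O(A'\|\phi\|^2/n)$.

If $Z$ has size $A$, conditioning on $Z$ gives
$$
\operatorname{var}\{\mathbb P_n(\phi Z)\}\lesssim A\|\phi\|^2/n. \tag{7}
$$
It follows that $Z^\dagger(w)=\mathbb P_n\{k_t(w,W_j)Z\}$ has size $A(1+t^{-D}/n)$. Indeed, its mean $\Pi_tT_j[\mathbb EZ]$ is bounded, and (7) with $\phi=k_t(w,W_j)$ bounds its pointwise variance. Also $\int\phi Z^\dagger\,d\mathbb P=\mathbb P_n(\phi^\dagger Z)$ with $\phi^\dagger=\Pi_tT_j[\phi]$. Since $f_j\le B$, we have $\|\phi^\dagger\|\le B\|\phi\|$, and (7) gives the third condition.

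Because $H^{-D}\lesssim n$, all coarse estimates have size one. Each monomial defining $\Delta_j$ contains at most one $\Delta_i$, with $i>j$. By induction, the estimate of $\Delta_j$ has size $V^{K-j+1}$.

By (2), $Q_K$ is affine in each $u_j$. Each monomial defining $\psi_n$ therefore contains at most two corrections, and their indices are distinct. Its estimate has size at most $V^KV^{K-1}$. Now apply (7) with $\phi=1$. ∎

*Proof of the upper bound in Theorem 1.* Truncate $\widehat\psi_n$ to $[0,1]$. By Lemmas 3 and 4, its mean squared error is at most a constant times
$$
h^{4s}+n^{-2K}h^{-(2K-1)D}+n^{-2}\asymp h^{4s_*}\asymp r_n^2,
$$
where $n^{-2}$ accounts for the failure of (6). ∎

The number $2K-1$ has the same origin in both bounds. The noisiest term of the estimator multiplies corrections built from $K$ and $K-1$ fine averaging steps. The shortest informative path in Lemma 2 visits $K$ vertices on the way down and $K-1$ on the way back.

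Our estimator uses many folds and requires $s$ to be known, so its purpose is to establish the rate. Theorem 1 does not cover unequal smoothness or block dimensions, or the case where the first variable is binary.

## Appendix

### Proof of Lemma 1

Write $O_*(x)$ for a function whose derivatives of each order $k\le\lceil s\rceil$ are $O(xh^{-k})$, uniformly in the signs. These bounds multiply under products and are preserved by integrating out a block. Also $1/\{1+O_*(\eta)\}=1+O_*(\eta)$. By interpolation, an $O_*(\eta)$ function has $s$-Hölder norm $O(\eta_0)$. The functions $c$ and $U_j$, and $e_\sigma U_j$ for $j\ge2$, are $O_*(1)$, since the bumps vanish near cell boundaries.

*Propagation.* For $i>j\ge1$, any cube $C_j$, and any affine $A(l_j)$, we claim that
$$
\int_{C_j}A\,(c-1)\,dl_j=0,\qquad \int_{C_j}A\,c\,U_i\,dl_j=\mathbf 1(i=j+1)\,\kappa\bar b\,U_j\int_{C_j}A\,dl_j. \tag{8}
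$$
The first identity holds because every $\Lambda_k$ has an odd power of some $v$ in every block.

For the second, the term $U_i$ contributes zero for the same reason. In block $j$, the product $\Lambda_kU_i$ contains $v_i$, together with $v_k$ if $k\ne j$ and $v_{k+1}$ if $k+1\ne j$. Since $i>j$, all powers are even only when $k=j$ and $i=j+1$. In that case $\Lambda_jU_{j+1}=U_j\,b(l_j)$, which proves (8).

Now $a_K=1$ and $c_j=c\prod_{i>j}t_i$. Downward induction with (8) gives, for $2\le j\le K$,
$$
a_j=1+O_*(\eta),\qquad t_j=1+\tau_j\eta\,e_\sigma U_j+O_*(\eta^2),\qquad \tau_j=\tfrac12(-\kappa\bar b/2)^{K-j}.
$$
Let $N=\int(y-\frac12)c_1\,dl_1$ and $\tau=\kappa\bar b\tau_2\ne0$. The function $e_\sigma$ is constant on cells, with $\int e_\sigma=(3+\sigma)/4$ and $\int(y-\frac12)e_\sigma=3(\sigma-1)/32$. So (8) with $j=1$ gives
$$
a_1=1+\frac{3+\sigma}{4}\,\tau\eta U_1+O_*(\eta^2),\qquad N=\frac{3(\sigma-1)}{32}\,\tau\eta U_1+O_*(\eta^2).
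$$

*Separation.* The density of $L^{(1)}$ given $R_1=1$ is $c_1$. In each pattern with $R_1=1$ the outcome has mean $1/2$, since $c-1$ and $q_K-1$ are orthogonal to $y$. Hence $\int N=0$, and
$$
\psi-\tfrac12=\int Nt_1=\frac12\int N\Big(\frac1{a_1}-1\Big)=\frac{3(3+\sigma)(1-\sigma)}{256}\,\tau^2\eta^2\int U_1^2+O(\eta^3).
$$
The integral $\int U_1^2=\prod_{i\ne1}\int b(l_i)^2\,dl_i$ is a positive constant. This gives the claimed expansion with $A_*=\frac3{64}\tau^2\int U_1^2$.

*Membership.* On the cube where $R_1=\dots=R_{j-1}=1$, we have $f_j=2^{-j}(a_j+q_j)=2^{1-j}+O_*(\eta)$ and $\pi_j=\frac12+O_*(\eta)$. On the other cubes, $f_j=2^{1-j}$ and $\pi_j=\frac12$.

For the regressions, $m_1=\frac12+N/a_1=\frac12+O_*(\eta)$. Thus $Q_1=2y-\frac12+O_*(\eta)$ on $\{R_1=1\}$. When $j\ge2$ and all earlier indicators equal one, $m_j$ averages $Q_{j-1}$ over $l_j$ against the conditional density $c_j/a_j=O_*(1)$. This leaves $y$ fixed. By induction, $m_j$ and $Q_j$ both equal $2y-\frac12+O_*(\eta)$ there.

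If instead the first zero is $R_i$ with $i<j$, then $Q_i=m_i$, the variables $L^{(1)}_{-i}$ are uniform, and the later indicators are fair coins. Later regressions are then fixed linear combinations of partial integrals of $m_i$. They keep its leading term, $\frac12$ or $2y-\frac12$, with error $O_*(\eta)$.

These leading terms are $s$-smooth with constant at most $2$. Since $B\ge3$ and $\epsilon\le2^{-K}$, all constraints defining $\mathcal P$ hold for small $\eta_0$. ∎

### Proof of Lemma 3

Put $e=H^s$, so that $e^2\lesssim h^s\le e$ and $e^3\asymp h^{2s}$.

*Coarse errors.* Suppose $\bar z_i=z_i+O(e)$ for $i>j$. By (3), $\bar g_j=g_j+O(e)$. By (6),
$$
\nu_j\bar g_j=1-(1-\bar g_j/\widetilde g_j)^M=1+O(e).
$$
Hence $\nu_j=1/g_j+O(e)$, and $\bar z_j=\Pi_H\{f_j/g_j+O(e)\}=z_j+O(e)$. These bounds hold for all $j$ by downward induction. Since $T_j[\omega_j(z)R_jQ_{j-1}]=g_jm_j$, upward induction then gives $\bar m_j=m_j+O(e)$.

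*Fine errors.* Let $u=\bar z+\Delta$ and
$$
G_j=T_j[\{\omega_j(u)\}_{\le1}(1-R_j\bar z_j)],\qquad\text{so that}\qquad \Delta_j=\Pi_h(\nu_jG_j).
$$
Suppose $u_i=z_i+O(h^s)$ for $i>j$. Then $\Delta_i=O(e)$ for those $i$, so
$$
\{\omega_j(u)\}_{\le1}=\omega_j(u)+O(e^2)=\omega_j(z)+O(h^s).
$$
By (3), $G_j=g_j(z_j-\bar z_j)+O(h^s)$, and thus $\nu_jG_j=z_j-\bar z_j+O(h^s)$. The grids are nested, so $\Pi_h\bar z_j=\bar z_j$. By downward induction, for every $j$,
$$
u_j=z_j+O(h^s),\qquad \Delta_j,\ G_j=O(e),\qquad (I-\Pi_h)(\nu_jG_j)=O(h^s). \tag{9}
$$
Using $G_j=g_j\nu_jG_j+O(e^2)$, we also obtain
$$
T_j[\omega_j(u)(1-R_ju_j)]=G_j-g_j\Delta_j+O(e^2)=g_j(I-\Pi_h)(\nu_jG_j)+O(e^2). \tag{10}
$$

*The remainder.* On a coarse cube, $\bar m_j$ differs from the degree-$\ell$ Taylor polynomial of $m_j$ by a polynomial of supremum norm $O(H^s)$. By equivalence of norms on polynomials, the derivatives of this difference of order $k\le\ell$ are $O(H^{s-k})$, and higher derivatives vanish. So $g_j(\bar m_j-m_j)$ has bounded $s$-Hölder norm on each coarse cube, and
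$$
(I-\Pi_h)\{g_j(\bar m_j-m_j)\}=O(h^s). \tag{11}
$$
Insert (10) in (4), and use that $I-\Pi_h$ is an orthogonal projection:
$$
\mathbb EQ_K(u,\bar m)-\psi=\sum_j\int(I-\Pi_h)\{g_j(\bar m_j-m_j)\}\,(I-\Pi_h)(\nu_jG_j)+O(e^3+h^{2s}).
$$
By (9) and (11), the right side is $O(h^{2s})$. Finally, $\psi_n$ differs from $\mathbb EQ_K(u,\bar m)$ only by terms of degree at least three in $\Delta$. These are $O(e^3)=O(h^{2s})$. ∎
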